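# Causal Effect Identification Is Undecidable for Discrete Structural Causal Models with Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether one can tell from a causal graph that a causal effect is determined by the observational distribution. For acyclic models with finitely valued variables, the ID algorithm decides this question and the do-calculus is complete. We show that neither result extends to feedback. For uniquely solvable structural causal models with finite state spaces, identifiability is *undecidable*, and no effective calculus for it is both sound and complete. This holds for a single strictly positive distribution over all variables, without latent confounders, selection bias or cycles of length two. The proof rests on a realisation theorem for cyclic systems of Markov kernels and on an exact criterion for identifiability in terms of zero-sum games on the graph. With these we encode the word problem of a solvable group into graphs in which either all causal effects are identifiable or none is.

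## 1 INTRODUCTION

Not every experiment needs to be run. Given the causal graph, the outcome of an intervention can often be computed from observational data. Deciding when this is possible is the *identification problem*, one of the basic questions about structural causal models (SCMs, see [14]).

For acyclic graphs, with or without latent confounders, the problem is solved. The algorithm originating in [19] is complete, and so is the do-calculus [8, 17]. Discrete models with feedback go back to [15] (see also [13]). Interventions in them are well defined when every subsystem of equations has a unique solution. This is the class $\mathcal T_{\mathrm{uniq}}$ of [7] and the finite case of the *simple* SCMs of [1]. For cyclic models, a sound calculus and a sound extension of the ID algorithm were given in [6]. Criteria for linear models can be found in [4, 21], and the do-calculus was recently shown to be incomplete for a more general identification problem [10]. Whether discrete models with feedback admit a complete identification algorithm, or a complete calculus, has to our knowledge remained open.

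In this work we prove that they admit neither (Theorem 3.5 and Corollary 3.6). Every sound procedure must therefore miss some identifiable effects.

The main difficulty is to construct counterexamples. Unique solvability is a rigid combinatorial condition, which has to hold for all values of independent noise variables and under all interventions. Our first contribution removes this obstacle. Every family of positive rational kernels that satisfies the obvious normalisation conditions comes from a uniquely solvable model, once the variables are padded with uniform coordinates.

Our second contribution is a necessary and sufficient condition for identifiability in terms of *balanced games* on the graph. We complement it with two graphical conditions. If the graph can be *unrolled* over a solvable group, all effects are identifiable. If it *collapses*, none is.

Our third contribution is a computable family of graphs, each of which either unrolls or collapses, such that no algorithm can tell which. It uses Kharlampovich's solvable group with undecidable word problem [9] and a variant of Rabin's method for making a presentation collapse [16]. Word problems also underlie the undecidability of conditional independence implication [11, 12]. There the input is an arbitrary list of independence statements, whereas here it is only a causal graph.

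## 2 THEORY

### 2.1 FINITE STRUCTURAL CAUSAL MODELS WITH CYCLES

Throughout, $G=(V,E)$ is a finite directed graph without self-loops, and all walks are directed. The *family* of a node $v$ is $\mathrm{Fa}(v):=\mathrm{Pa}(v)\cup\{v\}$. The *boundary* of $S\subseteq V$ is $\partial S:=\mathrm{Pa}(S)\setminus S$. As in [5], a *loop* is a non-empty set $T\subseteq V$ whose induced subgraph $G[T]$ is strongly connected. It is *non-trivial* if $|T|\ge2$.

**Definition 2.1 (Model).** A *model* on $G$ consists of:

1. finite state spaces $\mathcal X_v$, $v\in V$,
2. independent, finitely valued noise variables $U_v$,
3. mechanisms $f_v$ such that, for all $S\subseteq V$, all $x_{V\setminus S}$ and all noise values $u$, the equations
$$x_v=f_v(x_{\mathrm{Pa}(v)},u_v),\qquad v\in S,$$
have exactly one solution $x_S$.

The law of this solution is $\mathbb P(X_S\mid \mathrm{do}(x_{V\setminus S}))$. For $S=V$ it is the *observational distribution*. The *kernels* of the model are
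$$k_v(x_v\mid x_{\mathrm{Pa}(v)}):=\mathbb P\big(f_v(x_{\mathrm{Pa}(v)},U_v)=x_v\big).$$

**Remark 2.2.** By uniqueness, the solution equals $x_S$ exactly when every equation in $S$ holds at $x$. These events are independent, so (cf. [15])
$$\mathbb P(x_S\mid \mathrm{do}(x_{V\setminus S}))=\prod_{v\in S}k_v(x_v\mid x_{\mathrm{Pa}(v)}).\tag{1}$$
In the presence of cycles, $k_v$ need not be the observational conditional distribution of $X_v$ given its parents.

**Definition 2.3 (Identifiability).** A model is *positive* if its observational distribution, or equivalently each of its kernels, is strictly positive. A *causal effect* is an expression $\mathbb P(X_Y\mid\mathrm{do}(X_W))$ with $W,Y\subseteq V$ disjoint and non-empty. It is *identifiable in $G$* if any two positive models on $G$ with the same state spaces and the same observational distribution agree on it for all values $x_W$.

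As in the acyclic theory, this is a property of $(G,W,Y)$. It quantifies over all finite state spaces.

**Definition 2.4 (Normalised kernels).** A family of non-negative functions $k_v(x_v\mid x_{\mathrm{Pa}(v)})$, $v\in V$, is *normalised* if $\sum_{x_T}\prod_{v\in T}k_v=1$ for every loop $T$ and every $x_{\partial T}$.

By (1), the kernels of a model are normalised. We need the following converse.

**Theorem 2.5 (Realisation, see Section A).** *Let $k$ be a normalised family with positive rational entries. Then there are finite sets $\mathcal Y_v$ and a model on $G$ with state spaces $\mathcal X_v\times\mathcal Y_v$ whose kernels are $k_v(x_v\mid x_{\mathrm{Pa}(v)})/|\mathcal Y_v|$.*

The added coordinates look like pure noise. On the level of the equations, however, they carry masked messages around each loop, and these single out one solution.

### 2.2 IDENTIFIABILITY AND BALANCED GAMES

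**Definition 2.6 (Balanced game).** Let $\mathcal X_v$ be finite non-empty sets and $h_v:\mathcal X_{\mathrm{Fa}(v)}\to\mathbb R$ functions. Put $h_S:=\sum_{v\in S}h_v$. We call $h$ a *balanced game* on $G$ if:

1. $h_V\equiv0$, and
2. for every $S\subseteq V$ and every $x_{V\setminus S}$, the function $x_S\mapsto h_S(x)$ either vanishes identically or takes both signs.

**Theorem 2.7 (Identifiability criterion, see Section B).** *Let $D$ be the set of ancestors of $Y$ in $G[V\setminus W]$, including $Y$. Then $\mathbb P(X_Y\mid\mathrm{do}(X_W))$ is identifiable in $G$ if and only if $h_T\equiv0$ for every balanced game $h$ on $G$ and every strongly connected component $T$ of $G[D]$.*

### 2.3 UNROLLING AND COLLAPSING A GRAPH

A feedback system can be turned into a time series by attaching delays to its edges. We allow the delays to lie in a non-commutative group.

**Definition 2.8 (Unrolling).** An *unrolling* of $G$ over a group $\Delta$ is a labelling $\lambda:E\to\Delta$, extended by $\lambda(v,v):=1$, such that:

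1. for any two nodes $u,u'$, the *offset* $\lambda(u,v)\lambda(u',v)^{-1}$ is the same for all $v$ with $u,u'\in\mathrm{Fa}(v)$;
2. the product of the labels along any non-empty closed walk differs from $1$.

**Theorem 2.9 (see Section C.1).** *If $G$ has an unrolling over a solvable group, then every causal effect is identifiable in $G$.*

The opposite situation arises when a closed walk can be removed by taking shortcuts.

**Definition 2.10 (Collapse).** Let $\approx$ be the smallest equivalence relation between walks with the same first node and the same last node such that:

1. $(u\to v\to w)\approx(u\to w)$ whenever all three edges exist;
2. $\alpha\approx\beta$ implies $\eta\alpha\gamma\approx\eta\beta\gamma$ whenever these concatenations are defined;
3. $\alpha\gamma\approx\beta\gamma$ implies $\alpha\approx\beta$ (*right cancellation*).

We say that $G$ *collapses* if some non-empty closed walk that visits all nodes is equivalent to the empty walk $\varepsilon$.

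**Theorem 2.11 (see Section C.2).** *If $G$ collapses, then no causal effect is identifiable in $G$.*

**Example 2.12.** Consider the graphs on $\mathbb Z_7$ with edges $v\to v+j$ for $j\in J$.

For $J=\{1,2,3\}$, label each edge by its jump $j\in\mathbb Z$. The offset of $u,u'$ lies in $[-3,3]$ and is congruent to $u'-u$ modulo $7$, which determines it. This is an unrolling, so all effects are identifiable.

For $J=\{1,2,4\}$, the parents of each node $w$ form a cycle $a\to b\to c\to a$. Three shortcuts give $(a\to b\to c\to a\to w)\approx(a\to w)$, so this cycle is equivalent to $\varepsilon$. Every edge $v\to v+1$ lies on such a cycle. Inserting these cycles into one another shows that the graph collapses, so no effect is identifiable.

## 3 UNDECIDABILITY

### 3.1 FROM WORDS TO POSITIVE RELATIONS

**Theorem 3.1 (Kharlampovich [9]).** *There is a finitely presented solvable group $\Gamma$ whose word problem is undecidable.*

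Fix such a group. Choose a finite generating alphabet $\Sigma$ closed under formal inverses and a finite set $R$ of non-empty defining relators that includes all $ss^{-1}$, $s\in\Sigma$. A word then equals $1$ in $\Gamma$ exactly when it can be reduced to the empty word by inserting and deleting relators.

Walks can only follow edges forwards, so we need relations between non-empty words without inverses.

**Definition 3.2.** Let $z$ be a word over $\Sigma$ of length $n\ge1$. The system $\Pi_z$ has the alphabet $A:=\Sigma\,\dot\cup\,\{t,b,c,c',d\}$ and the relations:

- (R1) $st=ts$ for $s\in\Sigma$, and $r=t^{|r|}$ for $r\in R$;
- (R2) $ct=t^2c$;
- (R3) $c'z=zt^nc$;
- (R4) $bc=c^2b$, $\;bc'=c'b$, $\;bd=c$.

**Lemma 3.3 (see Section D.1).**

1. *If $z=1$ in $\Gamma$, then in every right-cancellative congruence on $A^*$ that contains $\Pi_z$, every letter has a right inverse.*
2. *If $z\ne1$ in $\Gamma$, then there is a homomorphism from $A^*$ to a solvable group that respects $\Pi_z$ and maps no non-empty word to $1$.*

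### 3.2 FROM POSITIVE RELATIONS TO GRAPHS

**Definition 3.4 (The graph $G_z$).** Start with the *bouquet*, which has a node $o$ and a cycle $o\to a_1\to a_2\to o$ for each letter $a\in A$. We identify words with closed walks at $o$ in the bouquet. For each relation $p=q$ of $\Pi_z$ add a *gadget* as follows.

1. Add two paths $p',q'$ of new nodes, of the same lengths as the walks $p,q$. They share their first node $i$ and their last node $j$, and are otherwise disjoint. For a node $x$ on them, let $\bar x$ be the bouquet node at the corresponding position of $p$ or $q$.
2. Add the edge $\bar x\to x$ for each such node, and the edge $\bar x\to x'$ for each edge $x\to x'$ of $p'$ or $q'$.
3. Add a new node $\omega$ whose parents are all the nodes of $p'$ and $q'$.
4. Add the edges $j\to t_1$ and $\omega\to t_1$, where $t_1$ lies on the cycle of the letter $t$.

The graph $G_z$ is computable from $z$ and has no cycles of length two.

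### 3.3 MAIN RESULT

**Theorem 3.5 (see Section D.2).** *If $z\neq1$ in $\Gamma$, then every causal effect is identifiable in $G_z$. If $z=1$ in $\Gamma$, then no causal effect is identifiable in $G_z$.*

**Corollary 3.6.** *Consider directed graphs without cycles of length two, and effects of one node on another.*

1. *Identifiability is undecidable.*
2. *The identifiable instances are not recursively enumerable. Hence no calculus with recursively enumerable derivations is sound and complete for identifiability.*
3. *No computable function of the graph bounds the state space sizes needed to witness non-identifiability.*

*Proof.* The words equal to $1$ in $\Gamma$ are recursively enumerable, so by Theorem 3.1 the remaining words are not. By Theorem 3.5, $z\ne1$ holds exactly when the effect of $t_1$ on $t_2$ is identifiable in $G_z$. This proves 1 and 2.

For fixed state spaces, we may replace $U_v$ by the random function $f_v(\cdot,U_v)$. There are finitely many choices for the supports of these functions, and unique solvability is a finite check for each choice. The existence of two positive models that agree observationally and differ on the effect is thus a first-order sentence over the reals, which is decidable [18]. A computable bound would therefore contradict 1. ∎

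**Remark 3.7.** The results persist if each kernel must depend on all parents. For every edge $u\to v$, add to both counterexample models a fair bit at $u$ and a noisy copy of it at $v$.

## 4 CONCLUSION

We showed that identification of causal effects, which is completely solved for acyclic discrete models, becomes undecidable when feedback is allowed. It does so already without confounders, where acyclic models make every effect identifiable. The problem for graphs with confounders contains this case and is undecidable as well. We also characterised the identifiable effects of unconfounded graphs by balanced games.

The result concerns identification at every positive distribution over finite state spaces of unrestricted size. Theorem 2.9 uses finiteness, and we make no claim about continuous variables or about generic identifiability. It would be interesting to find large classes of graphs on which the criterion of Theorem 2.7 can be decided.

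---

# SUPPLEMENTARY MATERIAL

## A REALISING NORMALISED KERNELS

*Proof of Theorem 2.5.* Let $N$ be a common denominator of all entries of $k$. Choose maps $\tau_v:\mathcal X_{\mathrm{Pa}(v)}\times\mathbb Z_N\to\mathcal X_v$ such that $\tau_v(x_{\mathrm{Pa}(v)},z_v)$ has law $k_v(\cdot\mid x_{\mathrm{Pa}(v)})$ for uniform $z_v$. Write $s_v=(x_v,z_v)$ and order the possible values of $s_v$ arbitrarily.

For a non-trivial loop $T$ and a boundary value $\beta\in\mathcal X_{\partial T}$, put
$$\Omega_T^\beta:=\{s_T:\ x_v=\tau_v(x_{\mathrm{Pa}(v)},z_v)\text{ for all }v\in T,\text{ where }x_{\partial T}=\beta\}.$$
Normalisation says that $|\Omega_T^\beta|=N^{|T|}$. We will let the loop compute a bijection $\Omega_T^\beta\to\mathbb Z_N^T$ and arrange that its equations fix the value of this bijection.

**Relays.** Each non-trivial loop $T$ gets its own *relay*. Number its nodes $1,\dots,n$. Fix a walk in $G[T]$ that starts at $1$ and has $5n$ distinct marked positions, at which it visits $1,\dots,n$ in this order five times. We call these five rounds *laps*.

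Every position of the walk carries a *message* in a finite abelian group. The messages located at $v$, over all relays, form its coordinate in $\mathcal Y_v$. To compute a message, the node applies an operation to the preceding message, which is held by one of its parents, and then adds a *mask*. The mask is a uniform group element that is part of its noise and is used nowhere else.

In lap 5, at its marked position, node $v$ reads the $v$-coordinate of the incoming message. Call this value $c_{T,v}\in\mathbb Z_N$. With a further uniform noise coordinate $r_v\in\mathbb Z_N$, the mechanism of $v$ first computes
$$z_v=r_v+\sum_{T\ni v}c_{T,v},\qquad x_v=\tau_v(x_{\mathrm{Pa}(v)},z_v),\tag{2}$$
and then its messages. Sums over loops in this proof run over non-trivial loops. The quantity $z_v$ is internal to the mechanism and is not part of the state.

The operation is the identity except at the marked positions of the first three laps.

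*Lap 1 (ranking, cf. [2]).* For $\sigma=(s_{i+1},\dots,s_n)$, let $\Omega_i(\beta,\sigma)$ be the set of all $(s_1,\dots,s_i)$ that complete $\sigma$ to an element of $\Omega_T^\beta$. Let $N_i(\beta,\sigma)$ be its size. Node $i$ produces a table $R_i$ with an entry in $\mathbb Z_{N_i(\beta,\sigma)}$ for every $(\beta,\sigma)$ with $N_i(\beta,\sigma)>0$:
$$R_i[\beta,\sigma]:=\sum_{s<s_i}N_{i-1}(\beta,(s,\sigma))+R_{i-1}[\beta,(s_i,\sigma)].$$
Here $R_{i-1}$ is the table as received, its entries are read as least non-negative residues, and missing entries are read as $0$. We put $R_0=0$.

For fixed masks, $R_i[\beta,\sigma]$ is a function of $(s_1,\dots,s_i)$ that maps $\Omega_i(\beta,\sigma)$ bijectively onto $\mathbb Z_{N_i(\beta,\sigma)}$. This follows by induction: the formula places the ranges for the different values of $s_i$ side by side, and adding masks preserves bijectivity. Before masking, node $n$ converts every entry by a fixed bijection $\mathbb Z_{N^n}\to\mathbb Z_N^T$.

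*Lap 2 (selection).* The message is now a table $R:\mathcal X_{\partial T}\to\mathbb Z_N^T$. Node $i$ replaces $R[\beta]$ by $R[\beta^i]$, where $\beta^i$ is $\beta$ with the coordinates in $\mathrm{Pa}(i)\cap\partial T$ overwritten by their actual values. Node $n$ then keeps only the entry at one fixed index.

Every boundary coordinate is overwritten by some node. So the result is the entry for the actual boundary value $\beta$, plus a shift that depends only on $\beta$ and the masks. For fixed $\beta$ and masks it is thus a function $\pi(s_T)$ that maps $\Omega_T^\beta$ bijectively onto $\mathbb Z_N^T$.

*Lap 3 (cancellation).* Node $v$ replaces the $v$-coordinate $m_v$ of the message by
$$z_v-\sum_{v\in T'\subsetneq T}c_{T',v}-m_v .$$

**Kernels.** Given the states of the parents, $z_v$ is uniform because of $r_v$. Because of the masks, the messages of $v$ are jointly uniform and independent of $z_v$. So the kernel of $v$ is $k_v/|\mathcal Y_v|$.

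**Unique solvability.** Fix the noise. The equations of any $S\subseteq V$ can be solved one strongly connected component of $G[S]$ at a time, in topological order (as in [5]). Single nodes are immediate. It remains to treat a non-trivial loop $T$ with all states outside $T$ fixed. Let $\beta=x_{\partial T}$.

A value of $s_T$ determines all messages located in $T$: process the relays by increasing size of their loops, each along its walk. So the solutions are obtained exactly from those $s_T\in\Omega_T^\beta$ that satisfy the first equation of (2) for all $v\in T$.

Let $v\in T\cap T'$ with $T'\not\subseteq T$. Lap 4 of the relay of $T'$ visits a node outside $T$. After the last position outside $T$ that precedes the reading by $v$, only masks are added. Hence $c_{T',v}$ does not depend on $s_T$.

For the relay of $T$ itself,
$$c_{T,v}=z_v-\sum_{v\in T'\subsetneq T}c_{T',v}-\pi_v(s_T)+\text{const}.$$
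Substituting into (2) gives $\pi(s_T)=\text{const}$, which has exactly one solution in $\Omega_T^\beta$. ∎

## B THE IDENTIFIABILITY CRITERION

**Lemma B.1 (Loop factors).** *For each non-trivial loop $T$, let $F_T$ be a function of $x_{T\cup\partial T}$ with positive rational values. Then there are finitely valued coordinates $y_v$ and Markov kernels $\ell_v(y_v\mid y_{\mathrm{Pa}(v)},x_{\mathrm{Fa}(v)})$ with positive rational entries such that, for all $S$, $x$ and $y_{V\setminus S}$,*
$$\sum_{y_S}\prod_{v\in S}\ell_v=\prod_{T\subseteq S\text{ non-trivial loop}}F_T(x).$$

*Proof.* Both sides multiply when we combine constructions that use separate coordinates. Every positive rational is a product of rationals in $(0,2)$. So it suffices to treat one loop $T$ with
$$F_T=1+\theta\cdot\mathbb 1[x_{T\cup\partial T}=a],\qquad\theta\in(-1,1)\cap\mathbb Q,$$
all other factors being $1$.

Take a closed walk $v_1\to\dots\to v_m\to v_1$ in $G[T]$ that visits all of $T$. Write $\theta=\theta_1\cdots\theta_m$ with rationals $\theta_i\in(-1,1)$. Place a sign $y_i\in\{\pm1\}$ at $v_i$, with $y_0:=y_m$ and kernel
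$$\tfrac12\Big(1+\theta_i\,\mathbb 1[x_{\mathrm{Fa}(v_i)}=a_{\mathrm{Fa}(v_i)}]\,y_{i-1}y_i\Big).$$
Let $\ell_v$ be the product of the kernels placed at $v$.

If $T\subseteq S$, expand the product and sum over all signs. Only the empty term and the full term survive, giving $F_T$. Otherwise the signs located in $S$ form chains, and summing each chain from its end gives $1$. ∎

*Proof of Theorem 2.7.* **Sufficiency.** Let two positive models with kernels $k,k'$ have the same observational distribution. Put $h_v:=\log(k'_v/k_v)$. By (1) we have $h_V\equiv0$ and
$$\sum_{x_S}\Big(\prod_{v\in S}k_v\Big)\big(e^{h_S}-1\big)=0,$$
so $h$ is a balanced game. The hypothesis gives $h_D\equiv0$. Since $\partial D\subseteq W$, we have $\mathbb P(x_D\mid\mathrm{do}(x_W))=\prod_{v\in D}k_v$. The two models agree on this distribution, and hence on its $Y$-marginal.

**Necessity.** Let $h$ be a balanced game with $h_{T_0}\not\equiv0$ for a component $T_0$ of $G[D]$. Prescribing the signs of all the numbers $h_S(x)$ is a homogeneous system of linear equations and strict inequalities with integer coefficients. We may therefore assume that $h$ is integer valued. Put $\rho_S:=2^{h_S}$.

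*Step 1: laws for the loops.* Since $h$ is balanced, every loop $T$ has a Markov kernel $q_T(x_T\mid x_{\partial T})$ with positive rational entries such that $q_T\rho_T$ is also a Markov kernel. Indeed, $\rho_T-1$ either vanishes or takes both signs, so it has mean zero under some positive rational weights.

We make a particular choice for $T_0$. Add a bit $\xi$, which $h$ ignores, to the state of one node $v_0\in T_0$. Choose a kernel $q$ as above for $T_0$ without this bit. Then let $\xi=1$ have conditional probability
$$\tfrac12+\tfrac14\big(\mathbb 1[h_{T_0}>0]-q(h_{T_0}>0\mid x_{\partial T_0})\big).$$
Under the resulting $q_{T_0}$, the bit is fair for every boundary value. Under $q_{T_0}\rho_{T_0}$, it equals $1$ with probability
$$\tfrac12+\tfrac14\sum_{x_{T_0}:\,h_{T_0}>0}q\cdot(\rho_{T_0}-1).$$
This is at least $\frac12$ for every boundary value, and greater than $\frac12$ for some value $\beta_0$. The kernels $q_T$ of the other loops are chosen on the enlarged state spaces.

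*Step 2: two normalised families.* Define functions $F_T$ of $x_{T\cup\partial T}$ recursively by $q_T=\prod_{T'\subseteq T}F_{T'}$, where the product runs over all loops $T'$. In particular $F_{\{v\}}=q_{\{v\}}$. With $\ell_v$ from Lemma B.1, put
$$k_v:=q_{\{v\}}\ell_v,\qquad k'_v:=\rho_{\{v\}}k_v .$$
For every loop $T$,
$$\sum_{y_T}\prod_{v\in T}k_v=q_T,\qquad\sum_{y_T}\prod_{v\in T}k'_v=q_T\rho_T.\tag{3}$$
So both families are normalised. Since $\rho_V\equiv1$, their products over $V$ agree.

*Step 3: two models.* Realise both families by Theorem 2.5. Add further independent uniform coordinates so that the paddings at each node have the same size in both models, and identify them. We obtain two positive models with the same observational distribution.

Intervene on $W$ with values compatible with $\beta_0$. The set $T_0$ is a strongly connected component of $G[V\setminus W]$, so the states of $\partial T_0$ are independent of the noise of $T_0$. They take the value $\beta_0$ with positive probability. By (3) and Step 1, $\xi$ is fair in the first model and biased in the second.

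Finally, choose a path $v_0\to\dots\to v_r\in Y$ in $G[V\setminus W]$. In both models, pass $\xi$ along it through new bits, each a copy of the previous one flipped with probability $\frac13$. These bits affect no other coordinate. Unique solvability, positivity and observational equivalence are therefore preserved. The bias is multiplied by $3^{-r}$, so the two models disagree on the effect. ∎

## C UNROLLING AND COLLAPSING

### C.1 UNROLLING IMPLIES IDENTIFIABILITY

*Proof of Theorem 2.9.* We may assume that $\Delta$ is generated by the labels, and hence countable. Let $k,k'$ be the kernels of two positive models with the same observational distribution. By (1), it suffices to show $k=k'$.

Let $\tilde G$ have the nodes $\Delta\times V$ and the edges $(g,u)\to(g\lambda(u,v),v)$ for $u\to v$ in $G$. It is acyclic by condition 2 of Definition 2.8, and $\Delta$ acts on it by left multiplication.

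Let $\mathcal K$ be the set of probability measures $\mu$ on $\prod_{(g,v)}\mathcal X_v$ such that
$$\mu(x_a,x_B)=k_v(x_a\mid x_{\mathrm{Pa}(a)})\,\mu(x_B)\tag{4}$$
for every node $a=(g,v)$ and every finite set $B\not\ni a$ of non-descendants of $a$ that contains its parents. This set is convex, weakly compact and $\Delta$-invariant.

It is also non-empty. To satisfy (4) for finitely many nodes $a$, fix all other nodes and sample these in topological order. Compactness then gives a measure that satisfies all the conditions.

A solvable group acting by continuous affine maps on a non-empty compact convex subset of a locally convex space has a fixed point [3]. So there is an invariant $\mu\in\mathcal K$. Let $\nu_v$ be its marginal on the family of $(1,v)$, viewed as a distribution on $\mathcal X_{\mathrm{Fa}(v)}$. These distributions have three properties.

1. The conditional law of $x_v$ given $x_{\mathrm{Pa}(v)}$ under $\nu_v$ is $k_v$, by (4).
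2. Each $\nu_v$ has full support. Indeed, applying (4) in topological order shows that every configuration of $m$ nodes has probability at least $(\min k)^m$.
3. The marginals of $\nu_v$ and $\nu_{v'}$ on $\mathrm{Fa}(v)\cap\mathrm{Fa}(v')$ agree. The two copies of a common member $u$ are $(\lambda(u,v)^{-1},u)$ and $(\lambda(u,v')^{-1},u)$. They differ by the translation $\lambda(u,v')^{-1}\lambda(u,v)$, which does not depend on $u$ by condition 1 of Definition 2.8.

Thus the $\nu_v$ are pseudo-marginals in the sense of [20].

Put $h_v:=\log(k_v/k'_v)$, so that $\sum_vh_v\equiv0$. For each node choose a basis of the functions on its state space that contains the constant $1$, and expand every $h_v$ in the product basis. The coefficients of each product basis element sum to zero over $v$. By property 3, its $\nu_v$-expectation is the same for all $v$ in whose expansion it occurs. Therefore
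$$0=\sum_v\mathbb E_{\nu_v}h_v=\sum_v\sum_{x_{\mathrm{Pa}(v)}}\nu_v(x_{\mathrm{Pa}(v)})\,\mathrm{KL}\big(k_v(\cdot\mid x_{\mathrm{Pa}(v)})\,\big\|\,k'_v(\cdot\mid x_{\mathrm{Pa}(v)})\big).$$
By property 2, all these divergences vanish. ∎

### C.2 COLLAPSE IMPLIES NON-IDENTIFIABILITY

*Proof of Theorem 2.11.* Let $\delta\approx\varepsilon$ be a non-empty closed walk at a node $o$ that visits all nodes. We construct a balanced game with $h_S\not\equiv0$ for all $\emptyset\ne S\subsetneq V$. The claim then follows from Theorem 2.7.

*Step 1: a local derivation.* Consider walks starting at $o$. A *step* is a pair $(\alpha,\alpha e)$, where $e$ is an edge. Let $\sim$ be the smallest reflexive and symmetric relation on these walks that contains all steps and obeys the rule:

> If $\alpha\sim\beta$, $\beta\sim\gamma$, and the last nodes of $\alpha,\beta,\gamma$ lie in one family, then $\alpha\sim\gamma$.

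For walks $\alpha,\beta$ from $u$ to $v$, write $\alpha\simeq\beta$ if $\eta\alpha\sim\eta\beta$ for all walks $\eta$ from $o$ to $u$. This is an equivalence relation, and it is preserved by prepending a walk.

It is also preserved by appending or cancelling a last edge $v\to w$. For this, join the two walks to their extensions by steps and apply the rule in $\mathrm{Fa}(w)$. It contains the shortcuts of Definition 2.10, since there $u,v,w\in\mathrm{Fa}(w)$. Hence $\simeq$ contains $\approx$, and $\varepsilon\sim\delta$.

Fix a shortest derivation of $\varepsilon\sim\delta$. It involves only pairs of distinct walks. Let $\mathcal W$ be the finite set of all prefixes of the walks occurring in it.

*Step 2: the states.* Choose an odd $m\ge|\mathcal W|$ and distinct elements $d_\alpha\in\mathbb Z_m$, $\alpha\in\mathcal W$. The state of $v$ consists of a sign $\sigma_v\in\{\pm1\}$ and a coordinate $y_\alpha\in\mathbb Z_m$ for each $\alpha\in\mathcal W$ ending at $v$. For $\alpha\ne\beta$ put
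$$\psi_{\alpha\beta}:=\begin{cases}\pm1&\text{if }y_\alpha-y_\beta=\pm(d_\alpha-d_\beta),\\0&\text{otherwise.}\end{cases}$$
This is well defined because $m$ is odd, and it is symmetric in $\alpha,\beta$.

*Step 3: an identity.* We claim that every pair in the derivation has a representation
$$\psi_{\alpha\beta}=\sum_{\text{steps }p}a_p\psi_p-\sum_v\phi_v,\qquad a_p\ge0,\quad|\phi_v|\le b_v,\quad\sum_pa_p-\sum_vb_v=1,\tag{5}$$
where the steps lie in $\mathcal W$, the $a_p$ and $b_v$ are constants, and $\phi_v$ depends only on the states in $\mathrm{Fa}(v)$.

This is clear for steps. For an application of the rule in $\mathrm{Fa}(v)$, put
$$\phi:=2\psi_{\alpha\beta}+2\psi_{\beta\gamma}-\psi_{\alpha\gamma}.$$
If $\psi_{\alpha\beta}=\psi_{\beta\gamma}=\pm1$, then $\psi_{\alpha\gamma}$ has the same value and $|\phi|=3$. Otherwise $|2\psi_{\alpha\beta}+2\psi_{\beta\gamma}|\le2$, so again $|\phi|\le3$. Now add twice the representations of the two premises, add $\phi$ to $\phi_v$, and add $3$ to $b_v$. Since $2+2-3=1$, this gives (5) for $\psi_{\alpha\gamma}$.

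*Step 4: the game.* Take the representation (5) of $\psi_{\varepsilon\delta}$. Say that a step $(\alpha,\alpha e)$ is *at* the last node of $\alpha e$. The numbers
$$\mu_v:=\sum_{p\text{ at }v}a_p+\mathbb 1[v=o]-b_v$$
sum to $2$. Since $G$ is strongly connected, we can route flow along paths to obtain edge weights $t_{uv}\ge0$ with
$$\mu_v+\sum_{v\to w}t_{vw}-\sum_{u\to v}t_{uv}=\frac2{|V|}\qquad\text{for all }v.$$
Define
$$h_v:=\sum_{p\text{ at }v}a_p\psi_p-\mathbb 1[v=o]\,\psi_{\varepsilon\delta}-\phi_v+\sum_{v\to w}t_{vw}\sigma_v-\sum_{u\to v}t_{uv}\sigma_u .$$
Each $h_v$ depends only on the states in $\mathrm{Fa}(v)$, and $h_V\equiv0$ by (5).

Let $\emptyset\neq S\subsetneq V$, fix the states outside $S$, and let $\sigma\in\{\pm1\}$. We impose the following requirements:

- $\sigma_v=\sigma$ for all $v\in S$;
- $\psi_p=\sigma$ for all steps $p$ at nodes of $S$;
- $\psi_{\varepsilon\delta}=-\sigma$, if $o\in S$.

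The last two prescribe each $y_\alpha$ located in $S$ in terms of one predecessor. The predecessor of $y_{\alpha e}$ is $y_\alpha$, and that of $y_\varepsilon$ is $y_\delta$. The only cycle of this predecessor map consists of the prefixes of $\delta$, and it leaves $S$ because $\delta$ visits every node. So all requirements can be met.

We then have $\sigma h_v\ge2/|V|$ for every $v\in S$. Hence $h_S$ takes both signs, whatever the states outside $S$ are. ∎

## D MORE DETAILS ON THE REDUCTION

### D.1 THE RELATIONS

*Proof of Lemma 3.3.* **Part 1.** Write $\equiv$ for the congruence. There is a sequence of insertions and deletions of relators from $z$ to the empty word. Let $L$ be the greatest length in this sequence, and pad each of its words $w$ to $wt^{L-|w|}$. By (R1), consecutive padded words are congruent. So $zt^{L-n}\equiv t^L$, and cancellation gives $z\equiv t^n$.

By (R3) and (R2), $c't^n\equiv t^{2n}c\equiv ct^n$, so $c'\equiv c$. By (R4), $c^2b\equiv bc\equiv cb$, so $c\equiv\varepsilon$. Now (R2) gives $t\equiv t^2$, so $t\equiv\varepsilon$. Finally $c'\equiv\varepsilon$, $bd\equiv\varepsilon$ and $ss^{-1}\equiv t^2\equiv\varepsilon$. Cancelling $d$ in $dbd\equiv d$ gives $db\equiv\varepsilon$. Thus every letter has a right inverse.

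**Part 2.** Let $\mathrm{Aff}$ be the solvable group of the maps $x\mapsto2^ix+r$, with $i\in\mathbb Z$ and $r\in\mathbb Q$, under composition. Form the wreath product
$$\Lambda:=\Big(\bigoplus_{g\in\Gamma}\mathrm{Aff}\Big)\rtimes\Gamma .$$
In the copy of $\mathrm{Aff}$ at $1\in\Gamma$, let $B(x)=2x$ and $C(x)=x+1$. Then $BC=C^2B$. The element $C':=zCz^{-1}$ lies in the copy at $z\neq1$, so it commutes with $B$.

The subgroup $H:=\langle C,\Gamma\rangle$ is isomorphic to $\mathbb Z\wr\Gamma$. It has a homomorphism $\chi:H\to\mathbb Q_{>0}$ with $\chi(C)=2$ and $\chi|_\Gamma=1$. Let $\Lambda$ act on the additive group $\mathbb Q^\Lambda$ by $(g\cdot f)(g')=f(g^{-1}g')$. Let $\Theta\in\mathbb Q^\Lambda$ equal $1/\chi$ on $H$ and $0$ elsewhere. Then $g\cdot\Theta=\chi(g)\Theta$ for $g\in H$.

The group $\Delta:=\mathbb Q^\Lambda\rtimes\Lambda$ is solvable. In it, $\Theta$ commutes with $\Gamma$, and $C\Theta=\Theta^2C$. Map the letters as follows:
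$$s\mapsto s\Theta\ \ (s\in\Sigma),\quad t\mapsto\Theta,\quad b\mapsto B,\quad c\mapsto C,\quad c'\mapsto C',\quad d\mapsto B^{-1}C.$$
The identities above give (R1), (R2) and (R4). Both sides of (R3) map to $z\Theta^{2n}C$.

Now take a non-empty word. There are four cases.

- If it contains a letter of $\Sigma\cup\{t\}$, its component in $\mathbb Q^\Lambda$ is a non-empty sum of translates of $\Theta$. These are non-negative and non-zero, so the sum is non-zero.
- Otherwise, if it contains $c'$, its component in the copy at $z$ is a positive power of $x\mapsto x+1$.
- Otherwise, if it contains $c$ or $d$, it is an affine map that sends $0$ to a positive number.
- Otherwise it is a positive power of $B$.

In each case the image differs from $1$. ∎

### D.2 THE GRAPH

*Proof of Theorem 3.5.* **The case $z=1$.** We show that $G_z$ collapses. Consider the gadget of a relation $p=q$. For each edge $x\to x'$ of $p'$ or $q'$,
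$$(\bar x\to\bar x'\to x')\approx(\bar x\to x')\approx(\bar x\to x\to x').$$
Applying this from the end of the path backwards gives $p\,(o\to j)\approx(o\to i)\,p'$, and likewise for $q$. All path nodes are parents of $\omega$, so
$$p'\,(j\to\omega)\approx(i\to\omega)\approx q'\,(j\to\omega).$$
Right cancellation gives $p'\approx q'$ and then $p\approx q$. Thus $\approx$ induces a right-cancellative congruence on $A^*$ that contains $\Pi_z$. By Lemma 3.3, every word has a right inverse.

Next, $(o\to j\to\omega\to t_1)\approx(o\to j\to t_1)\approx(o\to t_1)$. Therefore
$$(o\to i)\,p'\,(j\to\omega\to t_1\to t_2\to o)\approx p\,t,$$
and likewise for $q'$. So every node of $G_z$ lies on a closed walk at $o$ that is equivalent to a word. Appending a right inverse makes this walk equivalent to $\varepsilon$. Concatenating these walks over all nodes shows that $G_z$ collapses, and Theorem 2.11 applies.

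**The case $z\ne1$.** We construct an unrolling over the solvable group $\Delta$ of Lemma 3.3. Let $P\subseteq\Delta$ be the set of images of non-empty words. It is closed under products and does not contain $1$.

In the bouquet, label $a_1\to a_2$ by the image of $a$, and label all other edges by $1$. Extend the bar notation by $\bar u:=u$ for bouquet nodes and $\bar\omega:=o$.

If $u\to v$ is an edge and $v$ is not one of the nodes $\omega$, then either $\bar u=\bar v$ or $\bar u\to\bar v$ is a bouquet edge. In this case put $\lambda(u,v):=\lambda(\bar u,\bar v)$.

For a path node $x$ of a gadget, let $\pi(x)$ be the product of the labels along its path from $i$ to $x$. This is well defined at $j$, because $p=q$ holds in $\Delta$. Put $\pi(\omega):=\pi(j)$ and $\lambda(x,\omega):=\pi(x)^{-1}\pi(\omega)$. Every edge $x\to x'$ between new nodes of one gadget now has the label $\pi(x)^{-1}\pi(x')$.

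*Offsets.* Suppose $u,u'\in\mathrm{Fa}(v)$ and $v$ is not a node $\omega$. Their offset equals that of $\bar u,\bar u'$ in the bouquet family of $\bar v$. It is $1$ if $\bar u=\bar u'$. Otherwise $\bar u,\bar u'$ lie together in only one bouquet family. In both cases the offset does not depend on $v$.

It remains to consider distinct $x,x'\in\mathrm{Fa}(\omega)$. Any family containing both is that of a new node of the same gadget or that of $t_1$. In the first case the offset is $\pi(x)^{-1}\pi(x')$. In the second case $\{x,x'\}=\{j,\omega\}$ and the offset is $1$, which again equals $\pi(x)^{-1}\pi(x')$. So condition 1 of Definition 2.8 holds.

*Closed walks.* All labels lie in $P\cup\{1\}$, so it suffices to show that the edges labelled $1$ contain no cycle. Give a node $u$ the rank $0$, $1$ or $2$ according as $\bar u$ has the form $a_2$, $o$ or $a_1$. Within each rank, put the bouquet nodes first, then the path nodes, then the nodes $\omega$.

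Every edge labelled $1$ moves strictly up in this order. For edges into a node $\omega$, note that $\lambda(x,\omega)\in P$ whenever $x$ has rank $2$, since the rest of its path begins with an edge over some $a_1\to a_2$. For all other edges the claim is immediate from the labels of the bouquet. So condition 2 holds as well, and Theorem 2.9 applies. ∎
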